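# A Complete Graphical Criterion for Independence of Regression Residuals in Gaussian Process Causal Models

Claude

*Autonomous unpublished manuscript*

A popular test of $X \perp\!\!\!\perp Y \mid Z$ regresses $X$ and $Y$ on $Z$ and asks whether the residuals are independent. Flaxman, Neill, and Smola justify it by an equivalence theorem for three variables. We determine when two residuals are independent on an arbitrary directed acyclic graph, allowing hidden variables and a different set of regressors on each side. To each regression we attach a set of vertices, its *footprint*. Suppose that the mechanisms of an additive noise model are drawn from Gaussian processes and that each noise has a Gaussian component. Then, with probability one, two residuals are independent if and only if their footprints are disjoint, and if and only if their squares are uncorrelated. The exceptional null set is unavoidable: we give a counterexample to the three-variable theorem as originally stated. The criterion identifies exactly which conditional independencies the residual test misses, and shows that the PC algorithm is correct in spite of them.

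Key Words and Phrases: Regression residuals, Gaussian process, additive noise, causal structure learning

## 1. INTRODUCTION

Regression offers a simple way to turn a conditional independence question into an unconditional one. Theorem 4.1 of Flaxman et al. [2015] asserts that

$$X \perp\!\!\!\perp Y \mid Z \iff X-\mathbf E[X|Z] \perp\!\!\!\perp Y-\mathbf E[Y|Z]. \tag{1}$$

It assumes that the distribution is Markov and faithful to a directed acyclic graph (DAG) on the three variables. It also assumes that if $Z$ causes $X$ or $Y$, then that variable is a function of $Z$ plus noise independent of $Z$. These assumptions are not quite sufficient.

*Example 1.1.* With independent standard normal $N_1,N_2,N_3$, let

$$Z=N_1,\qquad X=Z+N_2,\qquad Y=Z+\operatorname{sgn}(Z)\operatorname{sgn}(X-Z)+N_3 .$$

The residuals are $N_2$ and $\epsilon=\operatorname{sgn}(N_1)\operatorname{sgn}(N_2)+N_3$. The variables $Z,N_2,\epsilon$ are pairwise independent, so the additive noise assumption and the right side of (1) both hold. Yet $\operatorname{Cov}(X,Y|Z)=\operatorname{sgn}(Z)\,\mathbf E|N_2|\neq0$.

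The distribution is faithful to the complete DAG. Indeed, all three pairwise covariances equal 1. On $\{0<z<x\}$, the derivatives $\partial_x\partial_z$ and $\partial_y\partial_z$ of the log density equal 1, which excludes the other two conditional independencies.

The original proof applies faithfulness to a graph enlarged by the residuals, and this does not follow from faithfulness of $(X,Y,Z)$. A second difficulty arises on larger graphs. The PC algorithm conditions on many sets, and additive noise is generally lost when a parent is omitted or a descendant is included. We will see that in the chain $X\to Z\to L\to Y$, the left side of (1) holds while the right side almost surely fails.

Residual independence therefore needs its own graphical criterion. We give one and prove that it is both sound and complete.

## 2. CONTRIBUTIONS

### 2.1. Approach

Our main result, Theorem 4.2, is proved in three steps:

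(1) A residual is a function of the noises in its footprint. Disjoint footprints thus give independence for all mechanisms and noise laws.

(2) If two footprints meet, there are mechanisms under which the squared residuals are correlated.

(3) If this covariance vanishes with positive probability under a Gaussian process (GP) prior, it vanishes for all bounded mechanisms.

The last step is the delicate one. A regression function is a ratio of integrals, so the covariance is not polynomial in the mechanisms, and we do not assume it analytic. We show that it is nevertheless identically zero once all of its derivatives in one mechanism vanish at a single point.

Section 5 recovers (1) almost surely, with hidden variables and without assuming faithfulness. It also determines exactly how far (1) extends to arbitrary conditioning sets.

### 2.2. Related Work

The closest results concern restricted settings. H. Zhang et al. [2017] state that independent residuals imply conditional independence under an identifiability hypothesis. H. Zhang et al. [2018] study (1) in linear models, and Tang et al. [2026] treat jointly Gaussian errors independent of $Z$. Q. Zhang et al. [2017] demonstrate false discoveries when additive noise fails. Chicharro et al. [2019] give conditions for a residual to be independent of a regressor when variables are hidden. None of these gives a criterion for arbitrary pairs of nonlinear residuals.

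Maeda and Shimizu [2021] and Pham et al. [2026] compare residuals from different regressor sets in causal additive models. They *assume* that two residuals depending on a common noise are dependent. We prove a statement of this kind for unrestricted mechanisms and regressions. Their additive class is a different model, which our theorem does not cover.

Several of our tools are borrowed. Combining one witness with a genericity argument is the classical route to faithfulness in parametric models [Meek 1995; Spirtes et al. 2001]. Boeken et al. [2024] obtain topological, nonparametric versions by mixing conditional distributions, as we also do in one step. Footprints are built from districts [Tian and Pearl 2002; Richardson 2003]. They resemble the histories of Garrabrant et al. [2024], which concern fixed functions of independent inputs, whereas a residual changes with the distribution. Our witnesses use the familiar parity construction for colliders, and our oscillation argument is the relaxation device of control theory [Warga 1972].

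## 3. BACKGROUND

### 3.1. Gaussian Processes

Let $\mathcal F$ denote the Borel functions of at most polynomial growth on a Euclidean space. Call $f\sim\mathcal{GP}(\mu,k)$ *admissible* if $\mu\in\mathcal F$, the paths of $f-\mu$ are continuous and lie in $\mathcal F$, and the functions $k(\cdot,y)$ span a dense subspace of $C_0$, the continuous functions vanishing at infinity.

RBF and Matérn kernels qualify at every amplitude and length scale. For density, see Sriperumbudur et al. [2011]. The growth bound follows from stationarity, Fernique's theorem, and the Borel–Cantelli lemma.

For a nonzero $h=\sum_i c_ik(\cdot,y_i)$, Gaussian regression on $\sum_i c_if(y_i)$ gives

$$f=f^\perp+\tau h, \tag{2}$$

where $\tau$ is a nondegenerate normal variable independent of $f^\perp$.

A *step function* is constant on the cells of a grid that cuts each axis into finitely many intervals of positive length. It is *rational* if its cut points and values are. Every bounded Borel function is an almost everywhere limit of uniformly bounded rational step functions.

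### 3.2. Residual Covariances

Given responses $U_1,U_2$ and regressors $W_1,W_2$, put $R_j=U_j-\mathbf E[U_j|W_j]$ and

$$\Gamma_1=\operatorname{Cov}(R_1,R_2),\qquad \Gamma_2=\operatorname{Cov}(R_1^2,R_2^2).$$

For $W_1=W_2$, the quantity $\Gamma_1$ underlies the test of Shah and Peters [2020].

**LEMMA 3.1.** *(a) On $L^4$-bounded sets, $\Gamma_1$ and $\Gamma_2$ are Lipschitz in $(U_1,U_2)\in L^4\times L^4$, uniformly in the regressors. (b) They are continuous under total variation convergence of the law of $(U_1,U_2,W_1,W_2)$, provided the eighth moments of the responses stay bounded.*

PROOF. Part (a) follows from Hölder's inequality, since conditional expectation contracts $L^4$.

For (b), take densities $q_n\to q$ in $L^1(\nu)$ for a dominating probability $\nu$. By Cauchy–Schwarz, $u_jq_n\to u_jq$ in $L^1(\nu)$. Hence the regression functions $\mathbf E_\nu[u_jq_n|w_j]/\mathbf E_\nu[q_n|w_j]$ converge in probability under the limit law. The residual pairs therefore converge in distribution, and their eighth moments are bounded. □

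### 3.3. Causal Graphs

Let $G$ be a DAG on $V=\{1,\dots,p\}$, numbered in causal order. We write $\operatorname{pa}(v)$ for the parents of $v$, and $\operatorname{An}(A)$ for $A$ together with its ancestors. An additive noise model [Peters et al. 2014] is

$$X_v=f_v(X_{\operatorname{pa}(v)})+N_v,$$

with independent centered noises and $f_v=0$ at roots. For $v\notin S$, write $R_{v|S}=X_v-\mathbf E[X_v|X_S]$.

We use the global Markov property [Lauritzen et al. 1990]: d-separation of $A$ and $B$ by $C$ implies $X_A\perp\!\!\!\perp X_B\mid X_C$. Here d-separation is equivalent to separation in the moral graph of $\operatorname{An}(A\cup B\cup C)$, which joins any two members of a family $\{w\}\cup\operatorname{pa}(w)$.

## 4. THEORETICAL DEVELOPMENT

### 4.1. Reading Residual Independence from the Graph

We make two assumptions.

**Random Mechanisms.** The functions $f_v$ at non-root vertices are independent admissible GPs. All statements about $X$ refer to its law given these functions.

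**Gaussian Component.** Each noise has the form $N_v=\sigma_v\zeta_v+\eta_v$, where $\sigma_v>0$, $\zeta_v$ is standard normal, and $\eta_v$ is an independent centered variable with all moments finite.

Taking $\eta_v=0$ gives the GP networks of Friedman and Nachman [2000]. More generally, any mechanisms in $\mathcal F$ and any noises with all moments finite satisfy the assumptions after arbitrarily small Gaussian perturbations. Vertices may be hidden, and a private hidden parent produces non-additive noise.

Each noise density $\varphi_v$ is positive, continuous, and vanishes at infinity. By Scheffé's lemma and Lemma 3.1, both $\Gamma_1$ and $\Gamma_2$ are continuous under almost everywhere convergence of mechanisms with a common polynomial bound.

*Definition 4.1.* Fix $S\subset V$ and $v\notin S$.

- A vertex $u\notin S$ *feeds* $w$ if there is a directed path from $u$ to $w$, possibly of length zero, on which no vertex other than $w$ lies in $S$.
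- Two members of $S\cup\{v\}$ are *linked* if some vertex feeds both. The *district* $D(v|S)$ is the connected component of $v$ under this relation.
- The vertex $v$ is *exposed* by $S$ if $S$ contains all of its parents and none of its descendants.

The *footprint* of the regression of $v$ on $S$ is

$$\Phi(v|S)=\begin{cases}\{v\}&\text{if $v$ is exposed by $S$},\\ \operatorname{An}(D(v|S))&\text{otherwise.}\end{cases}$$

**THEOREM 4.2.** *Under the two assumptions above, with probability one, the following are equivalent for all vertices $a,b$ and all sets $S\not\ni a$ and $T\not\ni b$:*

*(i) $R_{a|S}\perp\!\!\!\perp R_{b|T}$;*

*(ii) $\operatorname{Cov}(R_{a|S}^2,R_{b|T}^2)=0$;*

*(iii) $\Phi(a|S)\cap\Phi(b|T)=\emptyset$.*

*The implication from (iii) to (i) holds in every additive noise model with integrable variables.*

PROOF. Proposition 4.3 below shows that (iii) implies (i), and (i) clearly implies (ii). If (iii) fails, Proposition 4.4 gives bounded mechanisms for which (ii) fails. By Proposition 4.5, (ii) then fails almost surely. There are only finitely many choices of $(a,S,b,T)$. □

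Some assumption on the noise is needed. If $a\to b$ is the whole graph and the noises take finitely many values, then $X_b$ almost surely determines $X_a$. In that case $R_{a|\{b\}}=0$ is independent of everything.

### 4.2. Disjoint Footprints Give Independence

**PROPOSITION 4.3.** *In any additive noise model with integrable variables, $R_{v|S}$ is a function of $(N_u)_{u\in\Phi(v|S)}$.*

PROOF. If $v$ is exposed, then $N_v\perp\!\!\!\perp X_S$ and $R_{v|S}=N_v$.

Otherwise, let $D=D(v|S)$ and $A=\operatorname{An}(D)$. Let $K$ be the set of vertices feeding a member of $D$, so that $v\in K$. Suppose that the family of some $w\in\operatorname{An}(S\cup\{v\})$ contains a vertex $u\in K$. If $w\in S$, then $u$ feeds $w$, so $w\in D$. If $w\notin S$, then $w$ feeds some $c\in S\cup\{v\}$. So does $u$, whence $c\in D$ and $w\in K$. In both cases the family of $w$ lies in $K\cup(S\cap A)$.

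Thus $S\cap A$ separates $v$ from $S\setminus A$ in the moral graph of $\operatorname{An}(S\cup\{v\})$. It follows that $\mathbf E[X_v|X_S]=\mathbf E[X_v|X_{S\cap A}]$. The residual is a function of $X_A$, and hence of $N_A$. □

### 4.3. Constructing Dependent Residuals

Part (a) below is used in Theorem 4.2. Part (b) is needed only for the comparison with conditional independence in Section 5.

**PROPOSITION 4.4.** *Fix noise laws as in Section 4.1, and let $R_1=R_{a|S}$ and $R_2=R_{b|T}$.*

*(a) If the footprints meet, some bounded Borel mechanisms give $\Gamma_2\ne0$.*

*(b) If $S=T$ and $a\neq b$ are d-connected given $S$, some bounded Borel mechanisms give $\Gamma_1\neq0$.*

PROOF. If $a=b$, zero mechanisms give $\Gamma_2=\operatorname{Var}(N_a^2)>0$. Assume $a\ne b$. We first describe three devices for the side $(a,S)$. The other side is symmetric.

*Labels.* Give each vertex $w$ a label $\ell_w$: a real Borel function of $(\ell_u,N_u)_{u\in\operatorname{pa}(w)}$ with finitely many values, equal to zero at roots. Define the *ideal regression* by

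$$W=(\ell_s,N_s)_{s\in S},\qquad U=\begin{cases}N_a&\text{if }\operatorname{pa}(a)\subset S,\\ \ell_a&\text{otherwise.}\end{cases}$$

It suffices to make the covariance nonzero for the ideal regressions. To see this, take $M$ large. Decode $x_u$ as $(\hat\ell_u,\,x_u-M\hat\ell_u)$, where $\hat\ell_u$ is the label value nearest to $x_u/M$. Let $f_w$ be $M$ times the label function applied to the decoded parents.

With probability tending to one, every decoding is correct and $X_w=M\ell_w+N_w$ for all $w$. Decoding is injective, so it preserves the conditioning information. If $\operatorname{pa}(a)\subset S$, then $R_{a|S}$ is the residual of $N_a$. Otherwise $R_{a|S}/M$ is the residual of $f_a/M+N_a/M$. By Lemma 3.1, the rescaled covariances converge to the ideal ones.

We describe a label by the finite list of values it *records*, encoded injectively as a real number. Nothing is recorded unless stated.

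*Chains.* Apply to $N_u$ its distribution function. The binary digits of the result, written as $\pm1$, are independent fair *coins* of $u$.

A *chain* consists of distinct vertices $a=c_0,c_1,\dots,c_m$ with $c_1,\dots,c_m\in S$, and vertices $u_i$ feeding $c_i$ and $c_{i+1}$ for $0\le i<m$. We allow $m=0$ only if $a$ has a parent outside $S$, and then $u_0$ is such a parent. Each $u_i$ supplies a coin $P_i$. The interior vertices of its feeding paths, which lie outside $S$, record $P_i$ and so deliver it. Fix a large integer $J$ and a small $\delta>0$.

- If $\operatorname{pa}(a)\subset S$, then $u_0=a$. Let $P_0$ be the first coin of $a$. Replace $U=N_a$ by its conditional mean given its first $J$ coins. This equals $\kappa P_0+\xi$, where $\kappa=\mathbf E[N_aP_0]>0$ and $\mathbf E[\xi|P_0]=0$.
- Otherwise we may assume $u_0\neq a$, by passing to a parent outside $S$. Let $a$ record $P_0$, with an encoding that puts $\ell_a$ within $\delta$ of $P_0$. Replace $U$ by $P_0$, and set $\kappa=1$ and $\xi=0$.

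Unless specified, all other coins are *fresh*: they have index above $J$ and serve no other purpose. The replacement errors tend to zero in $L^4$ as $J\to\infty$ and $\delta\to0$. The covariances computed below do not depend on $J$ or $\delta$, so Lemma 3.1(a) justifies the replacements.

*Switches.* Suppose that $a$ is not exposed and that $r$ is a proper ancestor of some $c\in D(a|S)$. If $c=a$ and $\operatorname{pa}(a)\subset S$, then $a$ feeds a vertex of $S$, which we take as $c$ instead. There is now a chain ending at $c_m=c$.

Let $B\in\{0,1\}$ be the indicator that an otherwise unused coin of $r$ equals $+1$. Record $B$ at every proper descendant of $r$. If $m\ge1$, let $c_i$ record $P_{i-1}P_i$ for $1\le i<m$, and let $c_m$ record $BP_{m-1}$. If $m=0$, encode $\ell_a$ near $(1-B)P_0$ instead of $P_0$, and use this as the response.

The coins $P_i$ and the variable $\xi$ come from vertices outside $S$. They are jointly independent of $N_S$, $B$, and the coins used by the other side, and they enter $W$ only through the recorded products. For $m\geq1$, these products reveal $B$. They determine $P_0$ when $B=1$ and are independent of $P_0$ when $B=0$. For $m=0$, the coin $P_0$ is independent of $(B,W)$. In either case the ideal residual is

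$$\xi+\kappa(1-B)P_0. \tag{3}$$

We now prove (a). The vertices $a$ and $b$ cannot both be exposed, so by symmetry there are three cases.

*Case 1. Neither is exposed.* The intersection of the footprints is closed under taking ancestors, so it contains a root $r$. This root is a proper ancestor of a member of $D(a|S)$. Indeed, members other than $a$ have parents, and if $r=a$, then $a$ feeds a vertex of $S$. The same holds for $D(b|T)$.

Build a switch on each side, using the same fresh coin of $r$. By (3), the residuals are independent given $B$, and $\mathbf E[R_j^2|B]=\mathbf E\xi_j^2+\kappa_j^2(1-B)$. Hence $\Gamma_2=\kappa_1^2\kappa_2^2/4>0$.

*Case 2. The vertex $b$ is exposed by $T$, and $b\notin D(a|S)$.* Here $R_2=N_b$, and $b$ is a proper ancestor of a member of $D(a|S)$. Define the coins of $b$ from $N_b^2$ instead of $N_b$. Build a switch from the first of them, so that $B$ indicates that $N_b^2$ exceeds its median. By (3), $\mathbf E[R_1^2|N_b]=\mathbf E\xi^2+\kappa^2(1-B)$. Hence $\Gamma_2=-\kappa^2\operatorname{Cov}(B,N_b^2)<0$.

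*Case 3. The vertex $b$ is exposed by $T$, and $b\in D(a|S)$.* Take a chain ending at $c_m=b$, and let $c_i$ record $P_{i-1}P_i$ for $1\le i<m$. Write $P=P_{m-1}$. At $b$ we use no amplification by $M$, and set $X_b=\lambda P+N_b$ for a fixed $\lambda$. Since $b\in S$, no other label needs to read $b$. The reduction to ideal regressions is therefore unchanged, with $X_b$ replacing $(\ell_b,N_b)$ in $W$.

The recorded products determine $P_0P$ and are independent of $(P,N_b)$. With $\Delta=P-\mathbf E[P|X_b]$, this gives

$$R_1=\xi+\kappa P_0P\Delta,\qquad \Gamma_2=\kappa^2\operatorname{Cov}(\Delta^2,N_b^2).$$

Put $\varphi_\pm(x)=\varphi_b(x\mp\lambda)$, $e=\varphi_+/(\varphi_++\varphi_-)$, and $w=\varphi_+\varphi_-/(\varphi_++\varphi_-)$. Then

$$\mathbf E\Delta^2=2\int w\,dx,\qquad \mathbf E[\Delta^2N_b^2]=2\int w\,\big[(1-e)(x-\lambda)^2+e(x+\lambda)^2\big]\,dx .$$

Fix $H>0$ with $H^2>\mathbf EN_b^2$. As $\lambda\to\infty$, we have $e\to1$ uniformly on $|x-\lambda|\le H$ and $e\to0$ uniformly on $|x+\lambda|\le H$. For large $\lambda$ the bracket is thus at least $H^2$ on these two intervals, as it is everywhere else. So $\Gamma_2>0$, which completes (a).

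For (b), take a d-connecting path. Follow each collider along a directed path to the first vertex of $S$, and delete repetitions. This gives distinct $a=c_0,c_1,\dots,c_m,c_{m+1}=b$, with $c_1,\dots,c_m\in S$, and vertices $u_i$ feeding $c_i$ and $c_{i+1}$. Assign coins $P_0,\dots,P_m$, treating both ends as for chains. The responses become $\kappa_1P_0+\xi_1$ and $\kappa_2P_m+\xi_2$.

Let $c_i$ record $P_{i-1}+P_i$ for $1\le i\le m$. One nonzero sum determines all the coins. With probability $2^{-m}$ all sums vanish, and then $P_m=(-1)^mP_0$ with $P_0$ still fair. Hence $\Gamma_1=\kappa_1\kappa_2(-1/2)^m\ne0$. □

### 4.4. A Zero–One Law for Gaussian Process Mechanisms

Fix two regressions $(a_j,S_j)$, $j=1,2$, and let $\Gamma$ be $\Gamma_1$ or $\Gamma_2$.

**PROPOSITION 4.5.** *If $\Gamma=0$ with positive probability, then $\Gamma=0$ for all bounded Borel mechanisms.*

We vary one mechanism at a time. Fix a non-root $v$ and fix all other mechanisms in $\mathcal F$. Regard $\Gamma$ as a function of $f=f_v$. Write $Y=X_{\operatorname{pa}(v)}$ and $N_v=\sigma\zeta+\eta$. Expectations are taken under $f$, and $\mathbf E_j$ denotes conditioning on $X_{S_j}$. Let $\Lambda=\bigcap_{q<\infty}L^q$, with convergence meaning convergence in every $L^q$.

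For bounded Borel $h$, replacing $f$ by $f+\sigma h$ multiplies the law of $(X,\eta)$ by $L(h)$, where $L(t)=e^{t\zeta-t^2/2}$ and $h$ stands for $h(Y)$. Thus $\Gamma(f+\sigma h)$ equals $M_{11}$ or $M_{22}-M_{20}M_{02}$, where

$$M_{\alpha\beta}=\mathbf E\big[L(h)(X_{a_1}-m_1^h)^\alpha(X_{a_2}-m_2^h)^\beta\big],\qquad m_j^h=\frac{\mathbf E_j[X_{a_j}L(h)]}{\mathbf E_j[L(h)]}. \tag{4}$$

The map $s\mapsto L(sh)$ is smooth into $\Lambda$, and Jensen's inequality gives $1/\mathbf E_j[L]\le\mathbf E_j[1/L]$. By Hölder's inequality, $s\mapsto\Gamma(f+s\sigma h)$ is smooth, and its Taylor series is obtained by formal expansion of (4). Call $\Gamma$ *flat* at $f$ if this series, including its constant term, is zero for every bounded Borel $h$.

**LEMMA 4.6.** *Suppose that the children of $v$ have step functions as mechanisms. If $\Gamma$ is flat at some $f\in\mathcal F$, then $\Gamma$ vanishes on $\mathcal F$.*

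PROOF. Fix a ball $\Omega$ and a constant $C\ge\sup_\Omega|f|$. We find $\rho>0$, depending on $f$ only through $C$, with the following property:

> (∗) If $\Gamma$ is flat at $f$ in all directions vanishing off $\Omega$, then $\Gamma(f+\sigma h)=0$ for every such direction $h$ with $|h|\le\rho/2$.

This suffices. By (∗), flatness in these directions passes to $f+\sigma h$ whenever $|h|\le\rho/4$. Given $f'\in\mathcal F$, choose $C$ to bound both $f$ and $f'$ on $\Omega$. Finitely many steps along a segment give $\Gamma(f+(f'-f)1_\Omega)=0$. Letting $\Omega$ grow gives $\Gamma(f')=0$ by continuity.

To prove (∗), redefine $L(t)=1$ on $\{Y\notin\Omega\}$. This does not change (4) for the directions considered.

*Step 1. Regressions that see all parents.* Call side $j$ *sighted* if $\operatorname{pa}(v)\subset S_j$, and *blind* otherwise. We claim that for a sighted side and $|h|<2\rho$, we have $m_j^h=m_j(h(Y))$. Here $m_j(t)$ is a random holomorphic function on $|t|<2\rho$ whose modulus is bounded by an element of $\Lambda$.

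If $v\in S_j$, the density factor of $v$ cancels on conditioning, so $m_j(t)$ is constant in $t$. If $v\notin S_j$, take $m_j(t)=\mathbf E_j[X_{a_j}L(t)]/\mathbf E_j[L(t)]$. Only the denominator needs attention.

Given $X_{V\setminus\{v\}}$, the law of $(\zeta,\eta)$ is its unconditional law reweighted by the density factors of the children of $v$. As a function of $X_v$, this weight is constant on each of finitely many fixed intervals $I$. On $\{Y\in\Omega\}$ we have $\mathbf P(X_v\in I|Y)\ge c(C)>0$. The normalized weight is therefore at most $1/c(C)$, and

$$|\mathbf E_j[L(t)]-1|\le c(C)^{-1}\,\mathbf E\big|e^{t\zeta-t^2/2}-1\big|\le\tfrac12\qquad(|t|\le2\rho)$$

for small $\rho$. This proves the claim and fixes $\rho$.

Expanding the blind factors in (4), we can now write each $M_{\alpha\beta}$ as a finite sum of terms

$$\mathbf E\Big[A(h)\prod_{j\text{ blind}}(m_j^h)^{n_j}\Big],\qquad A(t)=\sum_{k\ge0}A_kt^k. \tag{5}$$

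By Cauchy's estimate, $|A_k|\le\bar A\,(2\rho)^{-k}$ for some $\bar A\in\Lambda$. Also $A_k=0$ on $\{Y\notin\Omega\}$ for $k\ge1$. The series $L(t)$ has the same two properties.

*Step 2. Freeing the powers of $h$.* Let $\mathcal G$ be the space of sequences $g=(g_k)_{k\ge1}$ of real Borel functions on $\Omega$ with $\sup_k\rho^{-k}\|g_k\|_\infty<\infty$. Put

$$A\langle g\rangle=A_0+\sum_{k\geq1}A_kg_k(Y)\in\Lambda .$$

When $L\langle g\rangle>0$ and $1/L\langle g\rangle\in\Lambda$, define $\Gamma[g]$ by replacing $A(h)$ with $A\langle g\rangle$ in (5), and $L(h)$ with $L\langle g\rangle$ in each blind $m_j^h$. For $g_k=h^k$ with $|h|\le\rho$, this recovers $\Gamma(f+\sigma h)$.

Expand the blind denominators formally as geometric series. This gives $\Gamma[\lambda g]\sim\sum_d\lambda^dQ_d(g)$, where $Q_d$ is a homogeneous polynomial of degree $d$ defined on all of $\mathcal G$. Give $g_k$ weight $k$, and let $Q_{d,K}$ be the part of $Q_d$ of weight $K$. By the coefficient bounds and Hölder's inequality, $Q_d=\sum_KQ_{d,K}$ converges absolutely. With $\Pi_K=\sum_{d\le K}Q_{d,K}$, flatness says that

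$$\Pi_K(h,h^2,\dots,h^K)=0\quad\text{for all bounded Borel $h$ on $\Omega$}. \tag{6}$$

We claim that $\Pi_K$ vanishes on all bounded $K$-tuples. It is a polynomial in finitely many quantities of the form

$$\mathbf E\Big[\beta_0\,g_{k_0}(Y)\prod_{i\ge1}\mathbf E_{j_i}[\beta_i\,g_{k_i}(Y)]\Big], \tag{7}$$

where $\beta_i\in\Lambda$, $g_0=1$, and every $j_i$ is blind.

Choose distinct reals $t_0,\dots,t_K$ and Borel weights $w_i(y)\ge0$ summing to one. Cut $[0,1)$ into consecutive intervals of lengths $w_i(y)$. For $y\in\Omega$, set $h_n(y)=t_i$ when the fractional part of $n\sum_uy_u$ lies in the $i$th interval.

The sum $\sum_uY_u$ has a density, both unconditionally and given $X_{S_j}$ for blind $j$. For any finite absolutely continuous measure $\nu$ on $\mathbb R$, the Riemann–Lebesgue lemma gives $\nu\{x:\operatorname{frac}(nx)<\theta\}\to\theta\,\nu(\mathbb R)$. Thresholds $\theta(Y)$ are handled by bounding them above and below by simple functions. Hence, for $\beta\in\Lambda$, $k\ge1$, and blind $j$,

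$$\mathbf E_j[\beta\,h_n^k(Y)]\to\mathbf E_j[\beta\,g_k(Y)],\qquad g_k=1_\Omega\sum_iw_it_i^k .$$

The convergence holds almost surely, and in $\Lambda$ by domination. The same limit holds for unconditional expectations.

In (7), the inner factors therefore converge strongly, while the single outer factor is bounded and converges weakly. So (6) passes to the limit, giving $\Pi_K(g_1,\dots,g_K)=0$.

By the Vandermonde determinant, the points $(t_i,\dots,t_i^K)$ are the vertices of a simplex with nonempty interior. The tuples obtained thus include an open ball in the supremum norm, and a polynomial vanishing on a ball is zero. Separating degrees gives $Q_{d,K}=0$. Consequently $Q_d=0$ on $\mathcal G$ for all $d$.

*Step 3. Bounded likelihood ratios.* Suppose that $g\in\mathcal G$ and that $L\langle g\rangle$ lies between two positive constants. Then $L\langle\lambda g\rangle=1-\lambda+\lambda L\langle g\rangle$ has real part bounded away from zero for $\lambda$ in a complex neighborhood of $[0,1]$. The function $\lambda\mapsto\Gamma[\lambda g]$ is holomorphic there. Its Taylor coefficients at zero are $Q_d(g)=0$, so $\Gamma[g]=0$.

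*Step 4. Approximating a Gaussian shift.* Let $h$ vanish off $\Omega$, with $|h|\le\rho/2$. Let $\gamma$ be the standard normal law. For each $y$, define

$$\psi_n(z)=\Big(1+\frac{h(y)}{\rho}\sin\frac{\rho z}{n}\Big)^n,\qquad g_k^{(n)}(y)=\frac{\int\psi_n^{(k)}\,d\gamma}{\int\psi_n\,d\gamma}.$$

The Taylor coefficients of $\psi_n$ are dominated by those of $e^{\rho z}$, so $|\psi_n^{(k)}(z)|\le\rho^ke^{\rho|z|}$. Since $1+x\ge e^{-2|x|}$ for $|x|\le1/2$, we also have $\psi_n(z)\ge e^{-\rho|z|}$ for real $z$. Moreover, $\psi_n\to e^{hz}$ locally uniformly on $\mathbb C$. Therefore

$$|g_k^{(n)}|\le C'\rho^k,\qquad g_k^{(n)}\to h^k\ \text{ pointwise},$$

with $C'$ independent of $n$, $k$, and $y$.

Write $e^{tz-t^2/2}=\sum_kH_k(z)t^k$. The identity $\sum_kH_k(z)\int\psi^{(k)}d\gamma=\psi(z)$ is immediate for $\psi(z)=e^{i\omega z}$. By linearity it holds for the trigonometric polynomial $\psi_n$. Thus

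$$L\langle g^{(n)}\rangle=\psi_n(\zeta)\Big/\int\psi_n\,d\gamma\ \in\ [4^{-n},4^n],$$

and Step 3 gives $\Gamma[g^{(n)}]=0$.

Finally, $A\langle g^{(n)}\rangle\to A(h)$, dominated by a multiple of $\bar A$, and likewise for $L$. The reciprocals $1/L\langle g^{(n)}\rangle$ are dominated by a multiple of $e^{\rho|\zeta|}\in\Lambda$. Dominated convergence yields $\Gamma(f+\sigma h)=\lim_n\Gamma[g^{(n)}]=0$, which is (∗). □

PROOF OF PROPOSITION 4.5. First let only $f=f_v$ be random, and suppose that $\Gamma(f)=0$ with positive probability. Take a nonzero $h$ in the span of the kernel sections, and condition on $f^\perp$ in (2). The zeros of finite order of the smooth function $s\mapsto\Gamma(f^\perp+sh)$ are isolated, so $\tau$ almost surely avoids them. Almost surely on $\{\Gamma(f)=0\}$, then, the Taylor series in direction $h$ vanishes.

This holds simultaneously for a countable set of directions dense in $C_0$. Each Taylor coefficient is continuous in $h(Y)\in\Lambda$, and every bounded Borel $h(Y)$ is a limit in $\Lambda$ of such directions. Hence $\Gamma$ is flat at some $f$.

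Now let $\mathcal S_k$ be the event that

$$\Gamma(f_1,\dots,f_k,s_{k+1},\dots,s_p)=0\quad\text{for all rational step mechanisms } s_{k+1},\dots,s_p .$$

By hypothesis, $\mathcal S_p$ has positive probability. Suppose that $\mathcal S_k$ does. If $k$ is a root, then $\mathcal S_{k-1}=\mathcal S_k$. Otherwise, by Fubini's theorem, the section of $\mathcal S_k$ in $f_k$ has positive probability for a set of $(f_1,\dots,f_{k-1})$ of positive probability.

Fix such a tuple and any $s_{k+1},\dots,s_p$. The argument above gives a flat point in $f_k$. The children of $k$ have step mechanisms, so by Lemma 4.6, $\Gamma$ vanishes for every $f_k\in\mathcal F$. Thus $\mathcal S_{k-1}$ has positive probability.

At $k=0$ we conclude that $\Gamma$ vanishes for all rational step mechanisms. Continuity extends this to all bounded Borel mechanisms. □

## 5. APPLICATIONS

Throughout this section we keep the assumptions of Section 4.1.

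### 5.1. Testing Conditional Independence

**COROLLARY 5.1.** *With probability one, the following hold for all distinct $a,b$ and all $S$ containing neither.*

*(a) If $R_{a|S}\perp\!\!\!\perp R_{b|S}$, then $S$ d-separates $a$ and $b$, and so $X_a\perp\!\!\!\perp X_b\mid X_S$.*

*(b) Conditional independence holds with dependent residuals exactly when $S$ d-separates $a$ and $b$ while $\Phi(a|S)$ and $\Phi(b|S)$ meet.*

*(c) The situation in (b) does not occur if $a$ or $b$ is exposed by $S$. Nor does it occur if $S=\{z\}$ and neither is a descendant of $z$.*

PROOF. By Propositions 4.4(b) and 4.5, d-connection almost surely implies $\Gamma_1\ne0$. This excludes both residual independence and conditional independence. Parts (a) and (b) now follow from the Markov property and Theorem 4.2.

For (c), assume d-separation. If $a$ is exposed, it is not an ancestor of $S$. It is then not an ancestor of $b$ either, since a directed path would be open. So $a$ lies outside $\operatorname{An}(S\cup\{b\})$, which contains $\Phi(b|S)$.

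Now let $S=\{z\}$, with neither vertex a descendant of $z$. A common ancestor of $a$ and $b$ would d-connect them. So would links from both to $z$. We may therefore assume $D(b|S)=\{b\}$. Every ancestor of $b$ feeds $b$, so none is an ancestor of $z$. Hence $\Phi(b|S)\subset\operatorname{An}(b)$ is disjoint from $\operatorname{An}(\{a,z\})$, which contains $\Phi(a|S)$. □

This recovers the theorem of Flaxman et al. [2015] in almost sure form. If $z$ is an ancestor of $a$, their additive noise assumption says that $R_{a|\{z\}}\perp\!\!\!\perp R_{z|\emptyset}$. By Theorem 4.2 this forces $a$ to be exposed, since otherwise both footprints contain $z$. Their assumption thus always places us in (c).

By contrast, in the chain $X\to Z\to L\to Y$, the footprints given $Z$ are $\{X,Z\}$ and $\{X,Z,L,Y\}$. The residuals are almost surely dependent, although $X\perp\!\!\!\perp Y\mid Z$.

### 5.2. The PC Algorithm

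**COROLLARY 5.2.** *Suppose that all variables are observed. With probability one, the PC algorithm run with an oracle for residual independence returns the Markov equivalence class of $G$.*

PROOF. By Corollary 5.1(a), every reported independence is a d-separation, so no edge of $G$ is removed.

Let $b<a$ be nonadjacent, and take $S=\operatorname{pa}(a)$. Then $\Phi(a|S)=\{a\}$, whereas $\Phi(b|S)$ contains only vertices preceding $a$. The residuals are therefore independent. Since $S$ stays among the neighbors of $a$, the algorithm tests it unless the edge between $a$ and $b$ has already been removed. The skeleton is thus correct.

Every stored separating set is a true d-separating set, so the unshielded colliders are correct too. These and the skeleton determine the equivalence class [Spirtes et al. 2001]. □

### 5.3. Non-iid Data

The criterion concerns the law of a single observation. Suppose that, after trends are removed, the observations form a stationary ergodic sequence with this marginal law. Suppose also that pre-whitening and regression produce fitted residuals with $n^{-1}\sum_i(\hat r_i-r_i)^4\to0$ in probability.

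By the ergodic theorem and Hölder's inequality, the sample covariance of the squared fitted residuals converges in probability to $\Gamma_2$. Any positive threshold below the smallest nonzero $|\Gamma_2|$ then reproduces all of the oracle's answers with probability tending to one.

## 6. CONCLUSION

Disjointness of footprints is sufficient for residual independence in every integrable additive noise model. It is almost surely necessary under GP mechanisms and noises with a Gaussian component. This replaces the three-variable equivalence by an exact answer for every DAG and every pair of regressions.

Two questions remain open. We do not know whether necessity holds for every noise with a positive density, since Lemma 4.6 uses the Gaussian likelihood ratio. We also give no lower bound on a nonzero $|\Gamma_2|$, which finite-sample guarantees would require.
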